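\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Tms}{T_{\textnormal{ms}}}
\newcommand{\cm}{c_{\textnormal{m}}}
\newcommand{\cs}{c_{\textnormal{s}}}
\newcommand{\crd}{c_{\textnormal{r}}}

\begin{document}

\title{Order-Optimal Map and Shuffle Time in Coded Distributed Computation Needs Superpolynomially Many Files}
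\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal resource allocations for coded distributed computing (CDC) rely on a very large number of input files. In this paper, we treat the number of files $N$ as a limited resource. We work in the standard MapReduce-type framework, where files are stored uncoded and the reducers recover their intermediate values. For $K$ servers, a total storage of $M$ files, and $Q$ functions each computed $s$ times, let $g=\min\{M/(sN),\sqrt{K/s},\sqrt Q\}$. With enough files, the minimum Map plus Shuffle time is $\Theta(1/g)$ as $g\to\infty$. We prove that if $N\le g^c$ for a constant $c\ge1$, then every scheme needs time $\Omega(\sqrt{\ln^{(\lfloor c\rfloor)}g}/g)$, where $\ln^{(h)}$ is the $h$-fold iterated logarithm. Coming within a constant factor of the optimum requires $N\ge g^{\ln^*g-O(1)}$. The converse is information-theoretic and allows any file placement, Reduce assignment, set of helpers and shuffling code, linear or not. The same argument shows that order-optimal coded caching with uncoded placement, memory ratio $\mu$ and at least as many files as users needs subpacketization superpolynomial in $1/\mu$ whenever $\mu\to0$ and $K\mu\to\infty$.
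\end{abstract}

\section{Introduction}

In a MapReduce-type system, repeated Map computations can be traded for a shorter Shuffle phase. The coded distributed computing (CDC) scheme of Li \emph{et al.} \cite{Li} maps each file at $r$ of the $K$ servers and divides the communication load by $r$. Yu \emph{et al.} \cite{Yu} minimized the execution time when servers and storage are abundant, using helper nodes that have no Reduce task. Cao \emph{et al.} \cite{Cao} considered limited servers and storage, and gave a hybrid of the two schemes together with a converse for weakly symmetric Reduce assignments.

These schemes consume one more resource. They divide the input into at least $\binom Kr$ batches when $K$ nodes reduce, and with ample storage the best $r$ is of order $\sqrt K$. Combinatorial designs lower the number of files to about $(K/r)^{r}$ \cite{KR,WCJ}, which is still superpolynomial. In coded caching \cite{MN} the same difficulty is called the subpacketization problem.

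Most known lower bounds for this problem restrict the code. Shanmugam \emph{et al.} \cite{SJTLD} treated random placements with clique-cover delivery. The bounds in \cite{YCTC,SZG,CHWW} concern placement delivery arrays, whose delivery is one-shot. For symmetric placements, \cite{DSX} studied schemes that are exactly optimal, and \cite{CBK} gave counting bounds on the rate. On the other side, a linear number of packets already gives coding gain $K^{1-\delta}$ when the caches are large enough \cite{STD}. These results leave open whether some placement, combined with a general shuffling code, is within a constant factor of the optimum with polynomially many files.

We therefore ask two questions. 1) Can the optimal order of the Map and Shuffle time be reached with polynomially many files? 2) Can helpers, asymmetric Reduce assignments or nonlinear codes remove the need for many files? We answer both in the negative. In more detail, we prove an entropy inequality for an arbitrary placement. It exceeds the usual bound of order $1/r$ by an unbounded factor when $r\to\infty$, each node maps at most a fraction $p\to0$ of the files, and the number of files is polynomial in $1/p$. We apply it to the execution time, to the tradeoff of \cite{Li}, and to coded caching. To our knowledge, this is the first superpolynomial lower bound on the number of files that tolerates a constant-factor loss and covers all uncoded placements and all shuffling codes. The bound is asymptotic and grows slowly, and we do not claim that it is tight.

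\section{Problem Formulation}

We use the model of \cite{Cao} without its symmetry assumption. A task has $N$ input files and $Q$ output functions. The system has $K$ nodes and can store $M$ files in total. Let $\cN\triangleq\{1,\dots,N\}$ and $\cK\triangleq\{1,\dots,K\}$. Function $q$ is computed from intermediate values $v_{q,1},\dots,v_{q,N}$ of $V$ bits each, where $v_{q,n}$ is obtained from file $n$.

\subsubsection{Map Phase}
Node $k$ stores the files in $\cM_k\subseteq\cN$ and computes $v_{q,n}$ for all $q$ and all $n\in\cM_k$. Every file is stored somewhere, and $\sum_k|\cM_k|\le M$.

\subsubsection{Shuffle Phase}
Node $k$ broadcasts a message $X_k$ of $\ell_k$ bits, which is an arbitrary function of its intermediate values.

\subsubsection{Reduce Phase}
Node $k$ is assigned a set $\cW_k$ of functions, and each function is assigned to $s$ nodes. The sets $\cW_k$ are otherwise arbitrary, and a node with $\cW_k=\emptyset$ is a helper. As in \cite{Yu}, for every realization of the intermediate values, Node $k$ must recover $(v_{q,n}:q\in\cW_k,n\in\cN)$ from the messages and its own intermediate values.

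A \emph{scheme} consists of a placement, a Reduce assignment and a shuffling code with these properties.

\begin{Definition}[Loads]
The peak computation load is $\max_k|\cM_k|/N$. The communication load is $L\triangleq\sum_k\ell_k/(NQV)$.
\end{Definition}

\begin{Definition}[Execution Time]
For $\cm,\cs,\crd>0$, let
\begin{gather*}
T_{\textnormal{map}}\triangleq\cm\max_k\frac{|\cM_k|}{N},\qquad T_{\textnormal{shuffle}}\triangleq\cs L,\\
T_{\textnormal{reduce}}\triangleq\crd\max_k|\cW_k|.
\end{gather*}
The execution time is their sum. We write $\Tms\triangleq T_{\textnormal{map}}+T_{\textnormal{shuffle}}$.
\end{Definition}

We summarize the resources by
\begin{equation}\label{eq:g}
g\triangleq\min\Big\{\frac{M}{sN},\sqrt{K/s},\sqrt Q\Big\}.
\end{equation}
The $h$-fold iterated natural logarithm is $\ln^{(h)}$, and $\ln^*x$ is the least $h\ge0$ with $\ln^{(h)}x\le1$.

\section{Motivation and Examples}

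Let $s=1$ and $Q=K$. With $r$ copies of each file, CDC achieves
\begin{equation}\label{eq:cdc}
\Tms=\cm\frac rK+\cs\frac1r\Big(1-\frac rK\Big)
\end{equation}
when $\binom Kr$ divides $N$.

\begin{Example}
Let $K=10^4$ and $\cm=\cs$, with ample storage. Then \eqref{eq:cdc} is minimized by $r=100$. Even the design of \cite{KR}, which gives up one unit of coding gain, uses $(K/r)^{r-1}=10^{198}$ files.
\end{Example}

The converses in \cite{Li,Yu,Cao} cannot decide whether so many files are needed, because they depend only on the fractions of files with given numbers of copies. The finer acyclic bound \cite{BBJK,WTP} cannot decide it either.

\begin{Example}\label{ex:acyclic}
Let each node reduce one function. For any ordering of the nodes, the acyclic bound reads $L\ge\frac1{NK}\sum_n\xi_n$, where $\xi_n$ counts the nodes before the first one that stores file $n$.

Take $N=K^2$, and let each node store each file independently with probability $p=K^{-1/2}$. The $\xi_n$ are independent and dominated by geometric variables, so $\E e^{p\xi_n/2}\le p/(1-(1-p)e^{p/2})\le2$. Hence $\Pr[\sum_n\xi_n>4N/p]\le e^{-N}$. With probability at least $1-K!\,e^{-N}\to1$, no ordering gives more than $4/\sqrt K$. This is the order that CDC achieves with unlimited files.
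\end{Example}

Corollary~\ref{cor:cdc} below shows that the true load in Example~\ref{ex:acyclic} is $\omega(1/\sqrt K)$. The same holds for every other placement of $K^2$ files with $O(\sqrt K)$ copies per file on average.

\section{Main Result}

\begin{theorem}\label{th:time}
Fix $\cm,\cs>0$, and consider parameters $(K,M,N,Q,s,V)$ with $g\ge1$.

(a) Every scheme has $\Tms\ge\min\{\cm/4,\cs/128\}/g$. If $r=\lfloor g\rfloor$ divides $V$ and $\binom{r^2}{r}$ divides $N$, some scheme has $\Tms\le(2\cm+4\cs)/g$.

(b) For every $c\ge1$ there are $\eta>0$ and $g_0$ such that, if $g\ge g_0$ and $N\le g^c$, every scheme has
\begin{equation}\label{eq:main}
\Tms\ge\eta\,\frac{\sqrt{\ln^{(\lfloor c\rfloor)}g}}{g}.
\end{equation}

(c) For every $C>0$ there is $b$ such that a scheme with $\Tms\le C/g$ exists only if
\begin{equation}
N\ge g^{\,\ln^*g-b}.
\end{equation}

The constants $\eta,g_0,b$ depend only on $\cm,\cs$ and on $c$ or $C$.
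\end{theorem}
\begin{proof}
Section~\ref{sec:ach} gives the scheme, and Section~\ref{sec:time} gives the lower bounds.
\end{proof}

Part (a) uses standard arguments and only fixes the benchmark. Parts (b) and (c) come from the following bound on the load.

\begin{theorem}\label{th:load}
Consider a scheme with peak computation load at most $p$. Let $h\ge1$ be an integer, let $\gamma\ge\min\{\frac M{sN},\frac{pK}s,pQ\}$, and put
\[
\Gamma\triangleq\min\Big\{\gamma,\ \frac1{p\,N^{1/(h+1)}}\Big\}.
\]
If $\ln^{(h)}\Gamma\ge32$, then
\begin{equation}
L\ge2^{-14}\,\frac{\ln^{(h)}\Gamma}{\gamma}.
\end{equation}
\end{theorem}

Theorem~\ref{th:load} and the next two corollaries are proved in Section~\ref{sec:load}.

\begin{Corollary}\label{cor:cdc}
Let $s=1$, $|\cW_k|=Q/K$ for all $k$, and $\sum_k|\cM_k|\le rN$, as in \cite{Li}. Fix $0<\epsilon<1\le c$. If $r\le K^{1-\epsilon}$ and $N\le K^c$, then as $r\to\infty$ every scheme has
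\[
L=\Omega\Big(\frac{\ln^{(\lfloor c/\epsilon\rfloor)}r}{r}\Big).
\]
In particular, the coding gain is $o(r)$.
\end{Corollary}

\begin{Corollary}\label{cor:cache}
Consider shared-link coded caching with $K$ users and at least $K$ files, each split into $J$ equal packets. Each user caches an arbitrary set of whole packets, forming at most a fraction $\mu$ of the library. Fix $c\ge1$ and let $t\triangleq\min\{K\mu,1/\mu\}$. If $J\le\mu^{-c}$, then as $t\to\infty$ every zero-error delivery scheme has worst-case rate
\[
R=\Omega\Big(\frac{\ln^{(\lfloor c\rfloor+2)}t}{\mu}\Big).
\]
With unrestricted $J$, rate $O(1/\mu)$ is achievable \cite{MN}.
\end{Corollary}

\begin{remark}
The expression in \cite[Th.~1]{Cao} depends on $N$ only through $M/N$, and its achievability proof presumes that the files can be divided into the required batches. Take $s=1$, $Q=K$ and $M\ge\sqrt K N$. The expression is then at most $\crd+O(K^{-1/2})$. By \eqref{eq:main}, the minimum execution time for $N=K^{O(1)}$ is $\crd+\omega(K^{-1/2})$. A hypothesis on $N$ is therefore necessary.
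\end{remark}

\begin{remark}
The converse uses the messages only through their joint entropy. It remains valid if the shuffle is interactive, or if an additional helper knows all intermediate values at no cost. It holds for every $V$, so splitting long intermediate values cannot replace having many files.
\end{remark}

\begin{remark}
The condition $\ln^{(h)}\Gamma\ge32$ makes these results statements about scaling, not about systems of practical size. They give no improvement when each node stores a constant fraction of the files, and they do not cover coded storage. The exact growth of the required number of files is not determined here.
\end{remark}

\section{General Achievable Scheme}\label{sec:ach}

The benchmark is CDC with duplicated nodes. We use the following result of \cite{Li}. Let $1\le r\le K_1$, and suppose that $\binom{K_1}{r}$ divides $N$, $K_1$ divides $Q'$ and $r$ divides $V$. Then $K_1$ nodes, each mapping $rN/K_1$ files and reducing $Q'/K_1$ of $Q'$ functions, can shuffle with $\frac1r(1-\frac r{K_1})NQ'V$ bits.

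Let $r=\lfloor g\rfloor$, and choose an integer $K_1$ with $r^2\le K_1\le\min\{\lfloor K/s\rfloor,Q\}$. This is possible by \eqref{eq:g}. Add dummy functions to reach $Q'=K_1\lceil Q/K_1\rceil\le2Q$, and run CDC. Give each of the $K_1$ nodes $s-1$ silent copies with the same files and functions.

This uses $sK_1\le K$ nodes and stores $srN\le M$ files. The peak computation load is $r/K_1\le2/g$, and $L\le2/r\le4/g$. Taking $K_1=r^2$ proves the achievability in Theorem~\ref{th:time}(a).

With the largest $K_1$, and $N$ divisible by $\binom{K_1}{r}$, the Reduce time is also within a factor $4$ of its lower bound $\crd\max\{1,sQ/K\}$. So whenever this quantity is $O(1/g)$, the unbounded gap in Theorem~\ref{th:time} is also a gap in the total execution time.

\section{Converse Proof}

The usual converse reveals the data of some nodes and counts what the others still need. If about $\sigma K/r$ nodes are revealed, the information left in the shuffle, summed over all nodes, is at most $r/\sigma$ times its length. For large $\sigma$, however, almost every file has been revealed and nothing is left to count.

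We therefore shrink the revealed set, in a different way for each Node $k$, by repeatedly intersecting storage sets. We stop shrinking a set once Node $k$ stores a noticeable part of it. Such sets cover few files, so Node $k$ still needs a constant fraction of its values. When $N$ is small, the process ends after few steps.

\subsection{Preliminary inequalities}

Call the elements of $\cC\triangleq\cN\times\cK$ \emph{cells}. Let $Z_{n,k}$, $(n,k)\in\cC$, be independent finite random variables, and write $Z_\cS$ for those indexed by $\cS\subseteq\cC$. Let $X$ be a finite random variable with
\begin{equation}\label{eq:dec}
H\big(Z_{\cN\times\{k\}}\,\big|\,X,Z_{\cM_k\times\cK}\big)=0,\quad k\in\cK.
\end{equation}
In this subsection and the next, the sets $\cM_k$ need not cover $\cN$. Define
\begin{gather*}
\cY_k\triangleq(\cM_k\times\cK)\cup(\cN\times\{k\}),\qquad \cY_A\triangleq\bigcup_{k\in A}\cY_k,\\
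D(\cS)\triangleq I(X;Z_\cS),\qquad D_k(\cS)\triangleq D(\cS\cap\cY_k).
\end{gather*}
By independence, $H(Z_\cS)$ is additive in $\cS$, while $H(Z_\cS|X)$ is submodular. Thus $D$ and all $D_k$ are nondecreasing and supermodular, with values in $[0,H(X)]$. For any such function $\phi$, write
\[
\phi(\cS|\cG)\triangleq\phi(\cS\cup\cG)-\phi(\cG).
\]

The quantity $D_k(\cC|\cG)$ is nonincreasing in $\cG$, and
\begin{equation}\label{eq:want}
D_k(\cC|\cG)\ge\sum_{n\notin\cM_k:\,(n,k)\notin\cG}H(Z_{n,k}).
\end{equation}
To see this, let $\cS$ be the set of cells in the sum. The left side is at least $D(\cY_k)-D(\cY_k\setminus\cS)=I(X;Z_\cS|Z_{\cY_k\setminus\cS})$, which equals $H(Z_\cS)$ by \eqref{eq:dec} and independence.

We use three tools. The first is a localized, randomized form of the chain argument behind the acyclic bound \cite{BBJK,WTP}. The second is a standard sampling inequality for submodular functions (compare \cite{FMV}). The third follows from the Margulis--Russo formula \cite{Russo}.

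\begin{Lemma}\label{le:sample}
Fix $\cS,\cG\subseteq\cC$ and $\cK'\subseteq\cK$. Let $A$ contain each node of $\cK'$ independently with probability $\alpha>0$. Then
\[
\E\sum_{k\in\cK'}D_k\big(\cS\,\big|\,\cG\cup(\cS\cap\cY_A)\big)\le\frac{D(\cS|\cG)}{\alpha}.
\]
\end{Lemma}
\begin{proof}
Let $\cG_k\triangleq\cG\cup(\cS\cap\cY_{A\cap\{1,\dots,k-1\}})$. By monotonicity, the $k$th term is at most $D_k(\cS|\cG_k)$. Supermodularity of $D$, applied to the sets $\cY_k\cap(\cS\cup\cG_k)$ and $\cG_k$, gives
\[
D_k(\cS|\cG_k)\le D(\cS\cap\cY_k|\cG_k).
\]
The event $k\in A$ is independent of $\cG_k$, so for $k\in\cK'$,
\[
\alpha\,\E D(\cS\cap\cY_k|\cG_k)=\E[D(\cG_{k+1})-D(\cG_k)].
\]
The sum over $k$ telescopes to at most $D(\cS|\cG)$.
\end{proof}

\begin{Lemma}\label{le:thin}
Let $\phi$ be nondecreasing and supermodular, and fix $\cS,\cH\subseteq\cC$. Let $\cG\supseteq\cH$ be a random set that misses each cell of $\cS\setminus\cH$ with probability at least $x$. Then $\E\,\phi(\cS|\cG)\ge x\,\phi(\cS|\cH)$.
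\end{Lemma}
\begin{proof}
List $\cS\setminus\cH$ as $z_1,z_2,\dots$, and let $\delta_j\triangleq\phi(\{z_j\}|\cH\cup\{z_1,\dots,z_{j-1}\})\ge0$. Then $\sum_j\delta_j=\phi(\cS|\cH)$. Add the same cells to $\cG$ in the same order. By supermodularity, each $z_j\notin\cG$ increases $\phi$ by at least $\delta_j$. Now take expectations.
\end{proof}

\begin{Lemma}\label{le:russo}
Let $f$ be a nondecreasing function on the subsets of a finite set, with values in $[0,f_0]$. Draw $\alpha$ uniformly from $[a,2a]$, where $0<a\le\frac12$. Given $\alpha$, let $S$ contain each element independently with probability $\alpha$. Then
\[
\E\sum_{e\in S}\big(f(S)-f(S\setminus\{e\})\big)\le2f_0.
\]
\end{Lemma}
\begin{proof}
Let $\psi(\alpha)\triangleq\E[f(S)|\alpha]$. Differentiating this polynomial gives
\[
\psi'(\alpha)=\sum_e\E[f(S\cup\{e\})-f(S\setminus\{e\})\,|\,\alpha]\ge0.
\]
So the left side equals $\frac1a\int_a^{2a}\alpha\psi'(\alpha)\,d\alpha$, which is at most $2(\psi(2a)-\psi(a))\le2f_0$.
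\end{proof}

\subsection{An entropy inequality for few files}

\begin{Lemma}\label{le:key}
Suppose that $|\cM_k|\le pN$ for all $k$ and $\sum_k|\cM_k|\le rN$. Let $h\ge1$ be an integer, and let
\[
\Gamma\le\min\Big\{r,\frac1{pN^{1/(h+1)}}\Big\},\qquad\ln^{(h)}\Gamma\ge32.
\]
Then there are weights $\pi_{n,k}\ge0$ with
\begin{equation}\label{eq:mass}
\sum_{n\in\cN}\pi_{n,k}\ge\frac N4\quad\text{for every }k,
\end{equation}
such that all independent $(Z_{n,k})$ and all $X$ satisfying \eqref{eq:dec} obey
\begin{equation}\label{eq:key}
H(X)\ge\frac{\ln^{(h)}\Gamma}{320\,r}\sum_{n,k}\pi_{n,k}H(Z_{n,k}).
\end{equation}
\end{Lemma}

The rest of this subsection proves the lemma.

\subsubsection{Parameters}
Let $\Delta\triangleq N^{1/(h+1)}$, so that $p\Delta\le1/\Gamma$. Define, for $1\le i\le h$,
\begin{align*}
m_1&\triangleq\ln^{(h)}\Gamma,& m_{i+1}&\triangleq m_i^2\,2^{m_i},\\
\sigma_1&\triangleq m_1/32,&\sigma_{i+1}&\triangleq m_i\,2^{m_i-1}.
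\end{align*}
For $1\le i\le h+1$, let $a_i\triangleq\sigma_i/(4r)$ and $\nu_i\triangleq\sigma_1\cdots\sigma_i$. Put $\nu_0\triangleq1$.

Since $m^22^m\le e^m$ for $m\ge32$, we have $m_{h+1}\le\Gamma\le r$. As $\sigma_i\le m_i$, this gives $a_i\le1/4$. From $m_{i+1}=2\sigma_{i+1}m_i$ we get $\nu_i=m_i/2^{i+4}$ for $i\ge1$. As $\sigma_i\ge2$ for $i\ge2$,
\begin{equation}\label{eq:nu}
\sum_{j=1}^i\nu_j\le2\nu_i=\frac{m_i}{2^{i+3}},\qquad\nu\triangleq\sum_{j=1}^{h+1}\nu_j\le\frac\Gamma{32}.
\end{equation}

\subsubsection{Random blocks}
Let $\cN_0$ be the set of files stored at no more than $2r$ nodes. Then $|\cN_0|\ge N/2$. We build a random tree whose vertices, called \emph{blocks}, are sets of files. Different vertices count as different blocks even if they are equal as sets. The root is $\cN_0$ and has level $0$.

Node $k$ is \emph{light} for a block $F$ of level $i$ if
\[
|F\cap\cM_k|<N/\Delta^{i+1},
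\]
and \emph{heavy} for $F$ otherwise. Every node is light for the root, because $p\Delta<1$.

For $i=1,\dots,h+1$, draw $\alpha_i$ uniformly from $[a_i,2a_i]$, independently of all earlier choices. Consider all pairs $(F,j)$ in which $F$ has level $i-1$ and Node $j$ is light for $F$. \emph{Select} each pair independently with probability $\alpha_i$. A selected pair creates a block $F\cap\cM_j$ and a \emph{strip} $F\times\{j\}\subseteq\cC$, both of level $i$. When the tree is complete, \emph{mark} each block other than the root independently with probability $1/2$.

A block of level $i\ge1$ has fewer than $N/\Delta^i$ files. In particular, all blocks of level $h+1$ are empty.

For a block $F$, write $\bar F\triangleq F\times\cK$. We use three kinds of sets of cells.
\begin{itemize}
\item $\cU_i$ is the union of $\bar F$ over the marked blocks of level $i$. Thus $\cU_{h+1}=\emptyset$.
\item $\cP_{i,k}$ is the union of $\bar F$ over the marked blocks of levels $1,\dots,i$ for which $k$ is heavy. Thus $\cP_{0,k}=\emptyset$.
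\item $\cB_i$ is the set of discarded cells. It contains $(n,k)$ if $n\notin\cN_0$, or if $(n,k)$ lies in a strip of level at most $i$, or if for some $1\le j\le i$ file $n$ lies in more than $m_j$ blocks of levels $1,\dots,j$.
\end{itemize}
The set $\cB_i$ depends only on the selections up to level $i$, and not on the marks. Define $\pi_{n,k}\triangleq0$ for $n\in\cM_k$, and otherwise
\[
\pi_{n,k}\triangleq\Pr\big[(n,k)\notin\cB_{h+1}\cup\cP_{h,k}\big].
\]
These weights do not depend on $Z$ or $X$.

\subsubsection{Proof of \eqref{eq:mass}}
A file of $\cN_0$ is stored at no more than $2r$ nodes, and $2r\alpha_i\le\sigma_i$. By induction, the expected number of level-$i$ blocks containing a given file is at most $\nu_i$. Fix $k$. We bound the expected fraction of files $n$ lost for each possible reason.
\begin{itemize}
\item The files outside $\cN_0$ contribute at most $1/2$.
\item By \eqref{eq:nu} and Markov's inequality, the files lying in too many blocks contribute at most $\sum_{j\ge1}2^{-j-3}=1/8$.
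\item The cell $(n,k)$ lies in a level-$i$ strip with probability at most $2a_i\nu_{i-1}=\nu_i/(2r)$. So strips contribute at most $\nu/(2r)\le1/64$.
\item If $k$ is heavy for $F$, then $|F|\le\Delta|F\cap\cM_k|$. Summing over the blocks of levels $1,\dots,h$ shows that $\cP_{h,k}$ contributes at most $\Delta\nu|\cM_k|/N\le\Delta\nu p\le1/32$.
\item The files in $\cM_k$ contribute at most $p\le1/32$.
\end{itemize}
The total is at most $45/64<3/4$, which proves \eqref{eq:mass}.

\subsubsection{The first level}
For $1\le i\le h+1$, let
\[
\Phi_i\triangleq\E\sum_kD_k\big(\cC\,\big|\,\cB_i\cup\cP_{i-1,k}\cup\cU_i\big).
\]
Since $\cU_{h+1}=\emptyset$, inequality \eqref{eq:want} gives
\begin{equation}\label{eq:last}
\Phi_{h+1}\ge\sum_{n,k}\pi_{n,k}H(Z_{n,k}).
\end{equation}
It remains to bound $\Phi_{h+1}$ from above.

For a block $F$ of level $i\le h$, let $A_F$ be the set of nodes $j$ such that $(F,j)$ is selected and the resulting block is marked. Given $F$ and $\alpha_{i+1}$, this set contains each light node independently with probability $\alpha_{i+1}/2\ge a_{i+1}/2$. Put
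\[
\cO_F\triangleq\bar F\cap\cY_{A_F}.
\]
This set is made of the marked children of $F$ and their strips. Hence
\begin{equation}\label{eq:child}
\cO_F\subseteq\cB_{i+1}\cup\cU_{i+1}.
\end{equation}
Apply Lemma~\ref{le:sample} to the root, with $\cS=\cN_0\times\cK$, $\cG=\cC\setminus\cS\subseteq\cB_1$ and $\cK'=\cK$. With \eqref{eq:child}, this gives
\begin{equation}\label{eq:first}
\Phi_1\le\frac{2H(X)}{a_1}=\frac{256\,r}{m_1}H(X).
\end{equation}

\subsubsection{From one level to the next}
We show that for $1\le i\le h$,
\begin{equation}\label{eq:step}
\Phi_{i+1}-\Phi_i\le\frac{4\cdot2^{m_i}}{a_{i+1}}H(X)=\frac{32\,r}{m_i}H(X).
\end{equation}
Let $\cO$ be the union of $\cO_F$ over all blocks of level $i$, marked or not. Let $\cH_k\triangleq\cB_i\cup\cP_{i,k}\cup\cO$. By \eqref{eq:child}, $\cH_k\subseteq\cB_{i+1}\cup\cP_{i,k}\cup\cU_{i+1}$. Therefore
\begin{align}
\Phi_{i+1}&\le\E\sum_k\big[D_k(\cC|\cH_k\cup\cU_i)+D_k(\cU_i|\cH_k)\big]\nonumber\\
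&\le\Phi_i+\E\sum_kD_k(\cU_i|\cH_k).\label{eq:split}
\end{align}

Order the blocks of level $i$ without regard to the marks. Let $\cH_{k,F}$ be the union of $\cH_k$ and the sets $\bar F'$ for the marked level-$i$ blocks $F'$ that precede $F$. Adding the marked blocks one at a time gives
\begin{equation}\label{eq:chain}
\sum_kD_k(\cU_i|\cH_k)=\sum_F\ \sum_{k\text{ light for }F}D_k(\bar F|\cH_{k,F}).
\end{equation}
Here and below, $\sum_F$ runs over the marked blocks of level $i$. Heavy nodes are absent from \eqref{eq:chain} because for them $\bar F\subseteq\cP_{i,k}\subseteq\cH_k$. We bound \eqref{eq:chain} in three steps.

\textit{a) Removing the dependence on $k$:}
For a block $F$ of level $i$, let $\cG_F$ be the union of $\cB_i$, $\cO$, and the sets $\bar F'$ for all marked blocks $F'\ne F$ of levels $1,\dots,i$. This set is the same for all nodes.

Condition on the whole tree and on the marks of level $i+1$. This fixes $\cB_i$ and $\cO$. Fix a block $F$ of level $i$ and a Node $k$ that is light for $F$. Condition further on the marks of $F$, of the level-$i$ blocks preceding $F$, and of the blocks of levels $1,\dots,i$ for which $k$ is heavy.

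Now $\cH_{k,F}$ is fixed. The set $\cG_F$ is obtained from it by adding $\bar F'$, independently with probability $1/2$, for each remaining block $F'$ of levels $1,\dots,i$. A cell outside $\cH_{k,F}$ is outside $\cB_i$, so its file lies in at most $m_i$ such blocks. It therefore stays outside $\cG_F$ with probability at least $2^{-m_i}$. We apply Lemma~\ref{le:thin} with $\phi=D_k$, average, and sum over $F$ and $k$. With \eqref{eq:split} and \eqref{eq:chain}, this gives
\begin{equation}\label{eq:a}
\Phi_{i+1}-\Phi_i\le2^{m_i}\,\E\sum_F\ \sum_{k\text{ light for }F}D_k(\bar F|\cG_F).
\end{equation}

\textit{b) Summing over the nodes:}
Define $\cG_F^-$ like $\cG_F$, but with $\cO$ replaced by the union of $\cO_{F'}$ over the level-$i$ blocks $F'\ne F$. Then
\[
\cG_F=\cG_F^-\cup(\bar F\cap\cY_{A_F}).
\]
Condition on the selections and marks up to level $i$, on $\alpha_{i+1}$, and on $A_{F'}$ for the other level-$i$ blocks. This fixes $\cG_F^-$, while $A_F$ still contains each light node independently with probability $\alpha_{i+1}/2$. Lemma~\ref{le:sample} yields
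\begin{equation}\label{eq:b}
\E\sum_F\sum_{k\text{ light for }F}\!D_k(\bar F|\cG_F)\le\frac2{a_{i+1}}\,\E\sum_FD(\bar F|\cG_F^-).
\end{equation}

\textit{c) Summing over the blocks:}
Let $\cG$ be the union of $\cB_i$, $\cO$ and $\cU_1,\dots,\cU_i$. For a marked block $F$ of level $i$ we have $\bar F\cup\cG_F^-=\cG$, because $\cO_F\subseteq\bar F$.

Condition on the selections and marks of the levels before $i$, and on $\alpha_{i+1}$. For every pair that may be selected at level $i$, draw in advance the mark and the set $A_F$ that its block $F$ would receive, and condition on these too. All of this is independent of $\alpha_i$ and of the selections at level $i$.

Now $\cG=\cG(S)$ is a function of the set $S$ of pairs selected at level $i$. It is nondecreasing, since each of $\cB_i$, $\cO$ and $\cU_i$ can only grow with $S$. If $e\in S$ creates $F$, then $\cG(S\setminus\{e\})\subseteq\cG_F^-$. So for marked $F$, with $f(S)\triangleq D(\cG(S))$,
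\[
D(\bar F|\cG_F^-)=D(\cG)-D(\cG_F^-)\le f(S)-f(S\setminus\{e\}).
\]
By Lemma~\ref{le:russo},
\begin{equation}\label{eq:c}
\E\sum_FD(\bar F|\cG_F^-)\le2H(X).
\end{equation}
Inequalities \eqref{eq:a}--\eqref{eq:c} prove \eqref{eq:step}.

Finally, $m_{i+1}\ge2m_i$ implies $\sum_i1/m_i\le2/m_1$. From \eqref{eq:first} and \eqref{eq:step}, $\Phi_{h+1}\le320\,rH(X)/m_1$. Together with \eqref{eq:last}, this proves \eqref{eq:key} and Lemma~\ref{le:key}.\hfill$\square$

\subsection{Lower bound of communication load}\label{sec:load}

\subsubsection{Proof of Theorem~\ref{th:load}}
We first pass to a subsystem in which each function has one reducer. Let $M'\triangleq\sum_k|\cM_k|\le\min\{M,pKN\}$. Retain each node independently with probability $1/s$. Let $\theta$ be the fraction of functions assigned to at least one retained node, and let $M''$ be the total storage of the retained nodes. Then
\[
\E\theta=1-(1-1/s)^s>5/8,\qquad\E M''=M'/s.
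\]
Hence some outcome has $\theta-sM''/(8M')\ge1/2$. For this outcome, $\theta\ge1/2$ and $M''\le4M'/s$.

Give each of these $\theta Q$ functions to one retained node that computes it, and drop the nodes that receive none. At most $Q$ nodes remain, so their total storage is at most
\[
\min\{4M'/s,\ pQN\}\le4\gamma N.
\]
Let the intermediate values of the $\theta Q$ functions be independent and uniform, and set all others to zero. For a remaining Node $k$, let $Z_{n,k}$ collect the values $v_{q,n}$ of the functions given to $k$. Let $X$ consist of the messages of \emph{all} the original nodes. Then \eqref{eq:dec} holds for the remaining nodes, and
\begin{equation}\label{eq:red}
H(X)\le LNQV,\qquad\sum_kH(Z_{n,k})\ge\frac{QV}2.
\end{equation}
Moreover, $H(Z_{n,k})$ does not depend on $n$. Lemma~\ref{le:key} with $r=4\gamma$ gives
\[
LNQV\ge\frac{\ln^{(h)}\Gamma}{1280\,\gamma}\cdot\frac N4\cdot\frac{QV}2,
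\]
which proves the theorem.\hfill$\square$

Below we use the fact that for fixed $h\ge1$ and $0<\delta<1$,
\begin{equation}\label{eq:log}
\ln^{(h)}(x^\delta)\ge\delta\ln^{(h)}x\quad\text{for all large }x.
\end{equation}

\subsubsection{Proof of Corollary~\ref{cor:cdc}}
At least $K/2$ nodes have $|\cM_k|\le2rN/K$. Keep these nodes and their functions, and define $Z$ and $X$ as above, so that \eqref{eq:red} holds. Let $p=2r/K\le2K^{-\epsilon}$, $h=\lfloor c/\epsilon\rfloor$ and $\delta=\frac12(\epsilon-\frac c{h+1})>0$. For large $r$,
\[
\frac1{pN^{1/(h+1)}}\ge\frac{K^{2\delta}}2\ge r^\delta.
\]
Lemma~\ref{le:key} with $\Gamma=r^\delta$, together with \eqref{eq:log}, gives $L\ge\delta\ln^{(h)}r/(2560\,r)$.\hfill$\square$

\subsubsection{Proof of Corollary~\ref{cor:cache}}
Let $K_1=\lfloor t/\mu\rfloor\le\min\{K,\mu^{-2}\}$. Fix $K_1$ users, and choose $K_1$ library files uniformly at random. By Markov's inequality, for some choice there are $K_0\ge K_1/2$ of these users who each cache at most a fraction $2\mu$ of the chosen packets. Keep those users, and let the $N=K_1J\le\mu^{-c-2}$ chosen packets play the role of $\cN$.

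Take $p=2\mu$, $r=2\mu K_0$, $h=\lfloor c\rfloor+2$ and $\Gamma=t^\delta$, where $\delta=\frac12(1-\frac{c+2}{h+1})>0$. For large $t$ we have $r\ge t/2\ge\Gamma$ and $1/(pN^{1/(h+1)})\ge t^{2\delta}/2\ge\Gamma$. So Lemma~\ref{le:key} applies.

Let the kept users request distinct chosen files. Make these files independent and uniform, and set all other files to zero. Let $Z_{n,k}$ be packet $n$ if it belongs to the request of User $k$, and a constant otherwise. The broadcast $X$ then satisfies \eqref{eq:dec}.

The weights $\pi_{n,k}$ do not depend on the requests, so we may average \eqref{eq:key} over all such requests. If a packet has $w$ bits, the average of $H(Z_{n,k})$ is $w/K_1$. Thus
\[
RJw\ge\frac{\ln^{(h)}\Gamma}{640\,\mu K_0}\cdot K_0\cdot\frac{K_1J}4\cdot\frac w{K_1}.
\]
By \eqref{eq:log}, $R\ge\delta\ln^{(h)}t/(2560\,\mu)$.\hfill$\square$

\subsection{Lower bounds of Map and Shuffle time}\label{sec:time}

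By checking the three cases in \eqref{eq:g}, we see that for $p=\lambda/g$,
\begin{equation}\label{eq:gam}
\min\Big\{\frac M{sN},\frac{pK}s,pQ\Big\}\le\max\{1,\lambda\}\,g.
\end{equation}

\subsubsection{Theorem~\ref{th:time}(a)}
We may assume that the peak computation load is at most $p=1/(4g)$. By \eqref{eq:gam}, we can form the subsystem of \eqref{eq:red} with $\gamma=g$. Its total storage is at most $rN$, where $r=4g$.

Apply Lemma~\ref{le:sample} to all its nodes, with $\cS=\cC$, $\cG=\emptyset$ and $\alpha=1/(4r)$. For each $k$, the expected fraction of files $n$ with $n\in\cM_k$ or $(n,k)\in\cY_A$ is at most $p+\alpha r+\alpha\le3/4$. So \eqref{eq:want} and \eqref{eq:red} give $4rL\ge1/8$, that is, $L\ge1/(128g)$.

\subsubsection{Theorem~\ref{th:time}(b)}
Let $h=\lfloor c\rfloor$ and $\lambda=\sqrt{\ln^{(h)}g}$, with $g$ so large that $\lambda\ge1$. If the peak computation load exceeds $\lambda/g$, then $T_{\textnormal{map}}\ge\cm\lambda/g$.

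Otherwise, use Theorem~\ref{th:load} with $p=\lambda/g$ and $\gamma=\lambda g$, as \eqref{eq:gam} permits. Let $\delta=\frac12(1-\frac c{h+1})>0$. For large $g$ we have $\Gamma\ge g^{2\delta}/\lambda\ge g^\delta$. By \eqref{eq:log},
\[
L\ge2^{-14}\,\frac{\delta\lambda^2}{\lambda g}=2^{-14}\delta\,\frac\lambda g.
\]
So \eqref{eq:main} holds with $\eta=\min\{\cm,2^{-14}\delta\cs\}$.

\subsubsection{Theorem~\ref{th:time}(c)}
Let $\lambda=\max\{1,C/\cm,C/\cs\}$. If $\Tms\le C/g$, then both loads are at most $\lambda/g$. Let $g$ be large, and let $h$ be the largest integer with $\ln^{(h+1)}g\ge2^{15}\lambda^2$. Then $h\ge1$, and $\ln^*g-b\le h\le\ln^*g$ for a constant $b$ that depends only on $\lambda$.

Suppose that $N\le g^h$. Use Theorem~\ref{th:load} with $p=\lambda/g$ and $\gamma=\lambda g$. For large $g$,
\[
\Gamma\ge g^{1/(h+1)}/\lambda\ge\ln g,
\]
so $\ln^{(h)}\Gamma\ge2^{15}\lambda^2$. This gives $L\ge2\lambda/g$, a contradiction. Hence $N>g^h\ge g^{\ln^*g-b}$. The remaining bounded range of $g$ is covered by increasing $b$. This finishes the proof of Theorem~\ref{th:time}.\hfill$\square$

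\end{document}
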